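# On bounds for norms of trained ReLU artificial neural network parameters: the Lipschitz norm controls gradient flows for analytic targets but for no larger Gevrey class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jentzen and Kröger proved that the Lipschitz norm of a shallow rectified linear unit (ReLU) artificial neural network (ANN) controls its parameters after a reparameterization. Convergence theory needs a bound for the parameters that training actually produces. We study whether the reparameterization can be omitted along gradient flows and find a sharp regularity threshold. For analytic target functions, every trajectory with bounded Lipschitz norm converges. This fails in every Gevrey class of order greater than one, for all input dimensions $d\ge3$ and all widths $h\ge2$. In our examples the realization functions converge uniformly to a global minimizer of the risk and their Lipschitz norms converge, yet the parameters tend to infinity. This happens for an open set of initial values, and also for gradient descent with small vanishing step sizes.

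## 1 Introduction

Many convergence theorems for the training of ANNs assume that the parameters do not escape to infinity. The basic argument is due to Łojasiewicz [11] and was extended, among others, by Absil et al. [1] and Bolte et al. [2]. For shallow ReLU ANNs and piecewise polynomial data, Eberle et al. [5, Theorem 1.2] showed that a gradient flow (GF) trajectory converges unless it tends to infinity. The latter can happen. Gallon et al. [6, Theorem 1.1] proved this for a discontinuous target function, and Kranz et al. [9] proved it for several smooth activations and polynomial targets. In those examples the risk has no minimizer.

Motivated by the boundedness assumption, Jentzen & Kröger [7, Theorem 1.1] proved that for every parameter vector $\theta$ of a shallow ReLU ANN there is a vector $\vartheta$ with the same realization function $\mathcal N^\theta$ and
$$\|\vartheta\|\le C\big(\|\mathcal N^\theta\|_{\rm Lip}^{1/2}+\|\mathcal N^\theta\|_{\rm Lip}\big).$$
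They point out that one cannot take $\vartheta=\theta$, for example because neurons can be rescaled. Along a GF, however, a conservation law fixes the scaling of every neuron (see Du et al. [4]). One may therefore hope that the Lipschitz norm bounds the trained parameters themselves. In this article we determine how far that improvement is possible.

Let $d,h\in\mathbb N$, $\mathfrak d=dh+2h+1$, $D=[0,1]^d$, and $\sigma(t)=\max\{t,0\}$. For $\theta=((w_i,b_i,v_i)_{i\le h},c)\in\mathbb R^{\mathfrak d}$ and a target function $f\in C(D)$ put
$$\mathcal N^\theta(x)=c+\sum_{i=1}^h v_i\,\sigma(\langle w_i,x\rangle+b_i),\qquad \mathcal L(\theta)=\int_D(\mathcal N^\theta-f)^2\,dx .$$
Let $\mathcal G$ be the gradient of $\mathcal L$ computed with the convention $\sigma'(0)=0$; see (2.1). A GF trajectory is a continuous solution of $\Theta_t=\Theta_0-\int_0^t\mathcal G(\Theta_r)\,dr$ on $[0,\infty)$. The norm $\|F\|_{\rm Lip}$ is $|F(0)|$ plus the Lipschitz constant of $F$ on $D$.

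For $\nu\ge1$, the Gevrey class $G^\nu$ consists of the smooth functions for which there is $C$ with $\sup|\partial^\alpha f|\le C^{|\alpha|+1}(|\alpha|!)^\nu$ for all $\alpha$. Thus $G^1(D)$ consists of the functions that extend analytically to a neighborhood of $D$. Our first main result is the following example.

**Theorem 1.1.** *Let $d\ge3$, $h\ge2$, and $\nu>1$. Then there exist $f\in G^\nu(D)$, a global minimizer $\theta_*$ of $\mathcal L$, a non-empty open set $U\subseteq\mathbb R^{\mathfrak d}$, and $\varepsilon_*>0$ with the following properties.*

*(i) For every $\Theta_0\in U$ there is a unique GF trajectory. It satisfies $\sup_t\|\mathcal N^{\Theta_t}\|_{\rm Lip}<\infty$ and, as $t\to\infty$,*
$$\sup_D|\mathcal N^{\Theta_t}-\mathcal N^{\theta_*}|\to0,\qquad \|\mathcal N^{\Theta_t}\|_{\rm Lip}\to\|\mathcal N^{\theta_*}\|_{\rm Lip},\qquad \|\Theta_t\|\to\infty. \tag{1.1}$$

*(ii) The same three limits hold for every gradient descent (GD) sequence $\theta_{j+1}=\theta_j-\varepsilon_j\mathcal G(\theta_j)$ with $\theta_0\in U$, $\varepsilon_j>0$, $\sum_j\varepsilon_j=\infty$, and $\sup_j\varepsilon_j(1+\varepsilon_0+\dots+\varepsilon_j)\le\varepsilon_*$.*

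Theorem 1.1 is proved in Subsection 4.3. Item (ii) covers $\varepsilon_j=\varepsilon(j+1)^{-\alpha}$ for $\alpha\in[\frac12,1]$ and small $\varepsilon$. Since $U$ is open, Gaussian initialization leads to (1.1) with positive probability. By [7], the realization functions along the trajectory have uniformly bounded representatives, but the trajectory moves arbitrarily far away from them.

Our second main result shows that the assumptions on $\nu$ and $h$ are both sharp.

**Theorem 1.2.** *Let $d\ge3$, $h\in\mathbb N$, and $\nu\ge1$. Then the following are equivalent.*

*(i) For every $f\in G^\nu(D)$, every GF trajectory with $\sup_t\|\mathcal N^{\Theta_t}\|_{\rm Lip}<\infty$ is bounded.*

*(ii) $\nu=1$ or $h=1$.*

Theorem 1.2 follows from Theorem 1.1 and Proposition 2.4. That proposition holds in every dimension and, for $\nu=1$, also gives convergence. We do not settle whether Theorem 1.1 holds for $d\le2$.

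The divergence in Theorem 1.1 is caused by a geometric phase. One neuron is active on all of $D$, so its bias can be traded against the output bias without changing the realization function. When the affine part of the realization function traverses a small loop, the parameters move in this invisible direction by an amount proportional to the enclosed area. We construct a target that forces infinitely many loops, with radii tending to zero and infinite total area.

Two of the ideas involved are classical. Spiraling gradient trajectories of smooth functions go back to Curry [3] (see also [1, 14]), and the area rule for holonomy is described, for example, in Montgomery [13]. The relevance of non-commuting gradient fields to overparameterized models was studied by Li et al. [10] and Marcotte et al. [12]. The main work here is to produce an attracting spiral in a ReLU risk at its global minimum and to control the holonomy along it.

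Section 2 contains the positive results. Section 3 constructs the target function, and Section 4 analyzes its training dynamics.

## 2 Upper bounds for norms of trained ANNs using Lipschitz norms

The main result of this section is Proposition 2.4. It rests on Lemma 2.2, which refines the reparameterization of [7] so that it also controls the gradient. This allows us to transfer the Łojasiewicz inequality of Lemma 2.3 to an unbounded set of parameters.

### 2.1 Reparameterizations with controlled gradients

**Setting 2.1.** We use the notation of Section 1 and put $z_i=(w_i,b_i)$ and $\kappa_i=|z_i|^2-v_i^2$. Let $S_i=\{x\in D:\langle w_i,x\rangle+b_i>0\}$ and $g(S)=2\int_S(\mathcal N^\theta(x)-f(x))\,(x,1)\,dx$. The components of $\mathcal G$ are
$$\mathcal G_{z_i}=v_i\,g(S_i),\qquad \mathcal G_{v_i}=\langle z_i,g(S_i)\rangle,\qquad \mathcal G_c=2\int_D(\mathcal N^\theta-f)\,dx. \tag{2.1}$$
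The letter $C$ denotes positive constants that may change from line to line.

By (2.1), every $\kappa_i$ is constant along GF trajectories. We use two further known facts. On the set where all $z_i\ne0$, the risk is $C^1$ with gradient $\mathcal G$ [5, Proposition 2.3]. Every GF trajectory satisfies $\mathcal L(\Theta_t)=\mathcal L(\Theta_0)-\int_0^t\|\mathcal G(\Theta_r)\|^2dr$ [8, Lemma 3.1].

**Lemma 2.2.** *For every $M>0$ there is $C$ with the following property. If $\|\mathcal N^\theta\|_{\rm Lip}\le M$ and $\max_i\kappa_i(\theta)\le M$, then there is $\vartheta$ with all $z_i(\vartheta)\ne0$ and*
$$\mathcal N^\vartheta=\mathcal N^\theta,\qquad\|\vartheta\|\le C,\qquad\|\mathcal G(\vartheta)\|\le C\|\mathcal G(\theta)\| .$$

*Proof.* Call neuron $i$ large if $|v_i|>1$. The other neurons have bounded parameters, and we keep them. The sum $F$ of $c$ and the large neurons satisfies $\|F\|_{\rm Lip}\le C$. By (2.1), every large neuron satisfies $|g(S_i)|\le\|\mathcal G(\theta)\|$.

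For each hyperplane that meets $(0,1)^d$ and is the kink of a large neuron, choose one such neuron. Let $I$ be the set of chosen indices. For $i\in I$, the affine function $\ell_i=(\langle w_i,\cdot\rangle+b_i)/|w_i|$ has bounded coefficients. Since $\sigma(-t)=\sigma(t)-t$, we can write
$$F=A+\sum_{i\in I}m_i\sigma(\ell_i)$$
with $A$ affine. As in [7], the jump of $\nabla F$ at a point lying on only one of these hyperplanes gives $|m_i|\le2\|F\|_{\rm Lip}$. Hence $A$ also has bounded coefficients. Replace neuron $i\in I$ by $m_i\sigma(\ell_i)$.

If $A$ is constant, make it the output bias. Otherwise, either a large neuron is active almost everywhere on $D$, or two large neurons share one of the chosen kinks with opposite orientations. In both cases some large neuron lies outside $I$, and $|g(D)|\le2\|\mathcal G(\theta)\|$. Use that neuron and the output bias to represent $A=\sigma(A+K)-K$, where $K=1+\sup_D|A|$. Finally, set the remaining large neurons and all neurons with $z_i=0$ equal to $(0,-1,0)$.

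The realization function is unchanged, and hence so are $g$ and $\mathcal G_c$. Every new neuron has bounded parameters and an active set $S$ with $|g(S)|\le2\|\mathcal G(\theta)\|$. Now (2.1) gives the claim. ∎

### 2.2 Gradient flows with bounded Lipschitz norms

**Lemma 2.3.** *Let $f\in G^1(D)$, $K>0$, and $L\in\mathbb R$. Then there are $\alpha\in(0,1)$ and $\delta,C>0$ such that $|\mathcal L(\vartheta)-L|^\alpha\le C\|\mathcal G(\vartheta)\|$ whenever $\|\vartheta\|\le K$, all $z_i(\vartheta)\neq0$, and $|\mathcal L(\vartheta)-L|<\delta$.*

*Proof.* The kinks divide $D$ into polytopes. The parameter space is a finite union of semialgebraic sets, on each of which these polytopes have triangulations with vertices depending semialgebraically on $\theta$. A simplex contributes to $\mathcal L$ its volume times the mean of $(\mathcal N^\theta-f)^2$ over it. In barycentric coordinates, this mean is a polynomial in $\theta$ whose coefficients are analytic functions of the vertices on a neighborhood of $D^{d+1}$. Thus the continuous function $\mathcal L$ is globally subanalytic.

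By [2, Theorem 3.1], a continuous subanalytic function $F$ satisfies $|F(x)-F(x_0)|^\alpha\le C|x^*|$ for some $\alpha<1$, all $x$ near a critical point $x_0$, and all limiting subgradients $x^*$ at $x$. Near a non-critical point this inequality is trivial. Cover the compact set $\{\|\vartheta\|\le K,\ \mathcal L(\vartheta)=L\}$ by finitely many such neighborhoods. ∎

**Proposition 2.4.** *Let $d,h\in\mathbb N$, $f\in C(D)$, and let $\Theta$ be a GF trajectory with $\sup_t\|\mathcal N^{\Theta_t}\|_{\rm Lip}<\infty$. If $f\in G^1(D)$, then $\Theta$ converges. If $h=1$, then $\Theta$ is bounded.*

*Proof.* Let $f\in G^1(D)$ and $L=\lim_t\mathcal L(\Theta_t)$. Lemmas 2.2 and 2.3 give $(\mathcal L(\Theta_t)-L)^\alpha\le C\|\mathcal G(\Theta_t)\|$ for large $t$. Hence, for almost all large $t$ with $\mathcal L(\Theta_t)>L$,
$$\|\Theta_t'\|\le-C\tfrac{d}{dt}(\mathcal L(\Theta_t)-L)^{1-\alpha}. \tag{2.2}$$
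If the value $L$ is reached, then $\Theta$ is constant afterwards. So $\Theta$ has finite length.

Now let $h=1$. Whenever the kink meets $(0,1)^d$, we have $|v||w|\le C$ and $|b|\le\sqrt d\,|w|$. Conservation of $\kappa$ then gives $|v|\le K$ for a constant $K>1+|\kappa|$.

On a time interval with $|v|>K$, the neuron is therefore either inactive throughout or active on $(0,1)^d$ throughout. In the first case it does not move. In the second case $\mathcal L$ is a fixed strongly convex quadratic function of $(vw,vb+c)$, whose gradient has norm at most $\|\mathcal G\|$. So (2.2) holds with $\alpha=\frac12$ and with $L$ the minimum of this quadratic function. The path length on the interval is thus at most $C\mathcal L(\Theta_0)^{1/2}$. Hence $v$ is bounded, and so are $z$ and $c=\mathcal N^{\Theta_t}(0)-v\sigma(b)$. ∎

## 3 Target functions with a spiral valley at the global minimum

In Proposition 3.4 we construct the target function for Theorem 1.1. Lemma 3.2 prescribes the local shape of the risk, and Lemma 3.3 is used to prove global optimality.

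**Setting 3.1.** Let $d\ge3$, $h\ge2$, $\nu>1$, and fix $k\in\mathbb N$ with $1+2/k\le\nu$. Write $x-(\frac12,\dots,\frac12)=(\xi,u)$ with $\xi\in Q=[-\frac12,\frac12]^{d-1}$. For $y=(y^{(1)},\dots,y^{(d-1)})$ and $s\ne0$ let
$$\lambda(s)=\exp(-|s|^{-k}),\qquad\gamma(s)=|s|^{1/2}\big(\cos\tfrac1s,\sin\tfrac1s,0,\dots,0\big)\in\mathbb R^{d-1},$$
$$V(y,s)=\lambda(s)^2+\lambda(s)|y-\gamma(s)|^2,\qquad B(y)=\exp\Big(-\sum\nolimits_j(y^{(j)})^{2k}\Big).$$
At $s=0$ we set $\lambda$, $\gamma$, and $V$ equal to zero. Define
$$(\mathcal R\Psi)(y,s)=\int_Q\Psi(\xi,s+\langle y,\xi\rangle)\,d\xi .$$

Let $u_i=\frac{i-1}{2(h-1)}$ for $1\le i\le h$ and $a_*=(1,2,\dots,d)$. For $p=(a,\beta,(m_i,y_i,s_i)_{i<h})$ put
$$N_p=\langle a,x\rangle+\beta+\sum_{i<h}m_i\,\sigma(u-s_i-\langle y_i,\xi\rangle).$$
Let $p_*=(a_*,0,(1,0,u_i)_{i<h})$ and $N_*=N_{p_*}$. We write $p=(y,s,\eta)$, where $(y,s)=(y_1,s_1)$ and $\eta$ collects the other coordinates. Thus $p_*=(0,0,\eta_*)$. Every $N_p$ is a realization function of width $h$.

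### 3.1 Functions with prescribed integrals over hyperplanes

Suppose that $\Psi$ is $C^2$ in $u$, that $\Psi=\partial_u\Psi=0$ at $u=\pm\frac12$, and extend $\Psi$ by zero. Two integrations by parts show that $\partial_u^2\Psi$ is orthogonal to all affine functions and that
$$\int_D\partial_u^2\Psi\cdot\sigma(u-s-\langle y,\xi\rangle)\,dx=(\mathcal R\Psi)(y,s). \tag{3.1}$$

**Lemma 3.2.** *Let $\Delta(y,s)$ be real analytic near $0$. Then there are $\delta_0>0$ and $\Psi_0\in G^\nu(Q\times[-\delta_0,\delta_0])$ with $\mathcal R\Psi_0=\Delta-\frac12BV$ near $0$.*

*Proof.* For $0<|s|\le1$, the functions $\lambda^2$, $\lambda$, $\lambda\gamma$, and $\lambda|s|$ extend holomorphically to the disc of radius $|s|/C$ about $s$, with modulus at most $C\exp(-\frac12|s|^{-k})$. By Cauchy's estimates they are flat at $0$ and belong to $G^{1+1/k}$.

After a cutoff in $s$, the function $\frac12BV$ therefore agrees near $0$ with a finite sum $F=\sum_jB_j(y)\phi_j(s)$. Here each $B_j$ is a polynomial times $B$, and each $\phi_j\in G^{1+1/k}$ has compact support. Normalize the Fourier transform so that the inversion formula has no constant. Then
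$$|\hat\phi_j(\omega)|\le C\exp\big(-|\omega|^{k/(k+1)}/C\big),\qquad|\hat B_j(\zeta)|\le C\exp(-|\zeta|),$$
$$|\partial^\alpha\hat B_j|\le\int|y^\alpha B_j(y)|\,dy\le C^{|\alpha|+1}(|\alpha|!)^{1/(2k)}.$$
The first bound follows by repeated integration by parts, and the second by shifting the contour. Define the real-valued function
$$\Psi_1(\xi,u)=\sum_j\int_{\mathbb R}\hat B_j(\omega\xi)\,\hat\phi_j(\omega)\,|\omega|^{d-1}\exp(\mathrm i\omega u)\,d\omega .$$
Its derivatives of order $n$ are bounded by $C^{n+1}(n!)^{1/(2k)}(n!)^{1+1/k}$, so $\Psi_1\in G^\nu$.

The substitution $\zeta=\omega\xi$ shows that $F-\mathcal R\Psi_1$ is the Fourier integral of $F$ restricted to $\{\zeta\notin\omega Q\}$. On this set $|\omega|\le2|\zeta|$, so the integrand decays exponentially in $(\zeta,\omega)$. Hence $A=\Delta-(F-\mathcal R\Psi_1)$ is analytic near $0$. Write
$$A(y,s)=\sum_{n\ge0}\sum_{|\alpha|\le n}A_{n,\alpha}\frac{n!}{\alpha!\,(n-|\alpha|)!}\,y^\alpha s^{n-|\alpha|},\qquad|A_{n,\alpha}|\le C^{n+1}.$$

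Let $\pi_n$ be the polynomial of degree at most $n$ with $\int_Q\pi_n\xi^\alpha d\xi=A_{n,\alpha}$ for $|\alpha|\le n$. Each orthonormal tensor Legendre polynomial on $Q$ of degree at most $n$ has coefficients of absolute sum at most $C^{n+1}$. Expanding $\pi_n$ in this basis gives a bound of the same form for $\pi_n$. So $\Psi_2=\sum_n\pi_n(\xi)u^n$ is holomorphic for $\max_j|\xi_j|<1$ and small $|u|$. By the multinomial theorem, $\mathcal R\Psi_2=A$ near $0$. Take $\Psi_0=\Psi_2-\Psi_1$. ∎

### 3.2 Structure of ANNs near the intended minimizer

**Lemma 3.3.** *For every $\rho>0$ there is $\varepsilon>0$ such that every realization function $N$ of width $h$ with $\|N-N_*\|_2<\varepsilon$ has the form $N=N_p+\varphi$, where $|p-p_*|<\rho$ and one of the following holds.*

*(i) $\varphi\ge0$ is convex and vanishes outside the $\rho$-ball about $0$.*

*(ii) $\varphi\le0$ is concave and vanishes outside the $\rho$-ball about $\mathbf 1=(1,\dots,1)$.*

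*Proof.* It suffices to show that every sequence $N_n\to N_*$ in $L^2$ has a subsequence of this form. Rescale the neurons so that $|z_{i,n}|=1$, giving vanishing neurons output weight zero. Pass to a subsequence along which $z_{i,n}\to z_i$.

Let $\Omega$ be the open cube minus the zero sets of the limiting pre-activations. Near any point of $\Omega$, the functions $N_n$ are eventually affine. So $N_*$ is locally affine on $\Omega$, and $\nabla N_n\to\nabla N_*$ there pointwise. After renumbering, the kink of $z_i$ is therefore $\{u=u_i\}$ for each $i<h$.

If $z_h$ does not share the kink of $z_i$, compare the gradients at two points separated only by this kink. This shows that $v_{i,n}w_{i,n}\to\pm\mathbf e_d$, and neuron $i$ converges to $\sigma(\pm(u-u_i))$.

Suppose that $z_h$ shares the kink of some $z_j$ with $j<h$. Choose $x\in\Omega$ at which at most one of these two neurons is active in the limit. Their contribution to $\nabla N_n(x)$ converges, because all other contributions do. It is a multiple of a vector whose direction tends to $\pm\mathbf e_d$. Hence $\nabla N_*(x)$ is parallel to $\mathbf e_d$, which contradicts $\partial_1N_*=1$.

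So the first $h-1$ neurons converge as described. Since $\partial_1N_*=1$, the last neuron is active in the limit at every point of $\Omega$. The affine functions $A_n=v_{h,n}(\langle w_{h,n},\cdot\rangle+b_{h,n})$ satisfy $\nabla A_n\to a_*+l\mathbf e_d$, where $l\ge0$ counts the minus signs above. This vector has positive entries.

We may assume that $v_{h,n}$ has constant sign. If it is positive, the last neuron equals $A_n+\varphi_n$ with $\varphi_n=\sigma(-A_n)$, and $A_n(x_0)>0$ eventually for each $x_0\in\Omega$. Taking $x_0$ close to $0$ shows that the support of $\varphi_n$ shrinks to $0$ and that $\varphi_n\to0$ uniformly. If the sign is negative, argue in the same way with $\varphi_n=-\sigma(A_n)$ and the corner $\mathbf 1$.

Finally, $\sigma(-t)=\sigma(t)-t$ gives $N_n-\varphi_n=N_{p_n}$, where the kink parameters converge to those of $p_*$. The affine parts converge as well, because $N_{p_n}\to N_*$ in $L^2$. ∎

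### 3.3 Construction of the target function

**Proposition 3.4.** *There are $f\in G^\nu(D)$ and an analytic map $\hat\eta(y,s)$ near $0$, with $\hat\eta(0)=\eta_*$, such that the following hold with $e=\eta-\hat\eta(y,s)$.*

*(i) $N_*$ minimizes $\|N-f\|_2$ among all realization functions of width $h$.*

*(ii) Near $p_*$,*
$$E(p):=\|N_p-f\|_2^2-\|N_*-f\|_2^2=\Phi(y,s,e)+m_1B(y)V(y,s). \tag{3.2}$$
*Here $\Phi$ is analytic, $\Phi$ and $\nabla\Phi$ vanish on $\{e=0\}$, and $\partial_e^2\Phi$ is positive definite.*

*(iii) Up to errors $O(|s|+|y|^2+|e|)$,*
$$a=a_*+\tfrac1h(y,0),\qquad\beta=-\tfrac1{2h}\sum\nolimits_jy^{(j)}. \tag{3.3}$$

*Proof.* Fix $\chi\in G^\nu(\mathbb R)$ with $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and support in $[-2,2]$.

**Step 1: a smooth target for which $N_*$ is optimal.** For small $\delta_1>0$ let $f_1=N_*+\psi''(u)$, where
$$\psi(u)=-\sum_{i<h}\chi\Big(\frac{u-u_i}{\delta_1}\Big)\frac{\sigma(u-u_i)^3}{6}-\chi\Big(\frac{u+\frac12}{\delta_1}\Big)(u+\tfrac12)^2+\chi\Big(\frac{u-\frac12}{\delta_1}\Big)(u-\tfrac12)^2 .$$
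The kinks cancel, so $f_1$ is affine near each hyperplane $\{u=u_i\}$, and $f_1\in G^\nu$. Moreover, $\|\psi''\|_2\to0$ as $\delta_1\to0$.

Let $\bar u$ be the midpoint of $u_{h-1}$ and $\frac12$. For small $\delta_1$ we have $\psi\le0$ below $\bar u$ and $\psi\ge0$ above $\bar u$. Apply Lemma 3.3 with $\rho$ so small that all $m_i$ are positive, the kinks of $N_p$ and the ball about $0$ lie below $\bar u$, and the ball about $\mathbf 1$ lies above $\bar u$. The resulting $\varepsilon$ is independent of $\delta_1$.

For $\|N-N_*\|_2<\varepsilon$, integration by parts gives $\langle\psi'',N_p\rangle\le0$ and $\langle\psi'',\varphi\rangle\le0$, while $\langle\psi'',N_*\rangle=0$. Fix $\delta_1$ with $\|\psi''\|_2\le\varepsilon/4$. Using the Cauchy–Schwarz inequality when $\|N-N_*\|_2\ge\varepsilon$, we obtain for every realization function $N$ of width $h$
$$\|N-f_1\|_2^2-\|N_*-f_1\|_2^2=\|N-N_*\|_2^2-2\langle\psi'',N-N_*\rangle\ge\tfrac12\|N-N_*\|_2^2. \tag{3.4}$$

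**Step 2: flattening the risk in $(y,s)$.** Let $L_1(p)$ be the left side of (3.4) for $N=N_p$. Near $p_*$ it is a polynomial, because the kinks of $N_p$ are disjoint graphs over $Q$ and $f_1$ is affine near them. Since $\psi=O(|u-u_i|^3)$ near $u_i$ for $i<h$, we have $L_1(p)=\|N_p-N_*\|_2^2+O(|p-p_*|^3)$. The quadratic part of $L_1$ in the increment $\dot p=p-p_*$ is therefore $\|\dot N\|_2^2$, where
$$\dot N=\langle\dot a,x\rangle+\dot\beta+\sum_{i<h}\big[\dot m_i\sigma(u-u_i)-(\dot s_i+\langle\dot y_i,\xi\rangle)1_{\{u>u_i\}}\big].$$
The jumps of $\dot N$ and of its gradient show that $\dot N=0$ implies $\dot p=0$. So $p_*$ is a non-degenerate minimum of $L_1$.

By the analytic implicit function theorem, for small $(y,s,r)$ the function $\eta\mapsto L_1-2m_1r$ has a unique critical point near $\eta_*$. Its critical value $\mu(y,s,r)$ satisfies $\mu(0)=0$, $\nabla_{y,s}\mu(0)=0$, and $\partial_r\mu(0)=-2$. Hence $\mu(y,s,\Delta(y,s))=0$ for an analytic function $\Delta$ with $\Delta(0)=0$ and $\nabla\Delta(0)=0$.

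Let $\hat\eta(y,s)$ be the critical point for $r=\Delta(y,s)$, and put $\Phi=L_1-2m_1\Delta$. This function has the properties in (ii), and in particular $\Phi\ge0$ near $p_*$. On $\{e=0\}$ we have $2m_1\Delta=L_1$, so
$$\Delta(y,s)\ge C^{-1}(|y|^2+s^2). \tag{3.5}$$

Since $\nabla\Delta(0)=0$, the linear part of $\hat\eta(y,0)-\eta_*$ minimizes $\|\dot N\|_2$ subject to $\dot y_1=y$ and $\dot s_1=0$. Write $\dot a=(\tilde a,\dot a_d)$ and split $\dot N$ orthogonally into a function of $u$ and a function $\langle\tau(u),\xi\rangle$. At the minimum the first part vanishes, so $\dot a_d=0$ and $\dot\beta=-\frac12\sum_j\dot a_j$. The function $\tau$ equals $\tilde a$ on $(-\frac12,0)$, equals $\tilde a-y$ on $(0,u_2)$, and takes free values on the remaining intervals. Minimizing $\frac12|\tilde a|^2+u_2|\tilde a-y|^2$ gives $\tilde a=y/h$. This proves (iii).

**Step 3: inserting the spiral.** Take $\Psi_0$ from Lemma 3.2. The transform of $\Psi_0(\xi,0)+u\,\partial_u\Psi_0(\xi,0)$ is the first-order Taylor polynomial of $\mathcal R\Psi_0$ at $0$, which is zero. After subtracting this function, we may assume that $|\partial_u^l\Psi_0|\le K|u|^{2-l}$ for $l=0,1,2$.

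Consider the norm $|(y,s)|_Q=\max_{\xi\in Q}|s+\langle y,\xi\rangle|$. Decrease $\delta_0$ so that Lemma 3.2 and (3.5) apply for $|(y,s)|_Q\le\delta_0$. For small $\delta>0$ put
$$\Psi=\chi(u/\delta)\big[\Psi_0-Ku^2(1-\chi(u/\delta^2))\big],\qquad f=f_1+\partial_u^2\Psi\in G^\nu(D).$$
Then $\Psi=\Psi_0$ for $|u|\le\delta^2$, $\Psi\le\Psi_0$ for $|u|\le\delta$, and $\Psi\le4K\delta^4$ everywhere.

We claim that $\mathcal R\Psi\le\Delta$ on $\{|(y,s)|_Q\le\delta_0\}$ if $\delta$ is small. For $|(y,s)|_Q\le\delta$ this follows from $\mathcal R\Psi\le\mathcal R\Psi_0\le\Delta$. For larger $(y,s)$ it follows from (3.5) and $\mathcal R\Psi\le4K\delta^4$. By (3.1), on a neighborhood $\mathcal V$ of $p_*$ that is independent of small $\delta$,
$$E=L_1-2m_1\mathcal R\Psi=\Phi+2m_1(\Delta-\mathcal R\Psi)\ge0. \tag{3.6}$$
For $|(y,s)|_Q\le\delta^2$ this is (3.2).

**Step 4: global optimality.** The function $\partial_u^2\Psi$ is bounded uniformly in $\delta$ and supported in $\{|u|\le2\delta\}$. So its $L^2$-norm tends to zero with $\delta$.

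Suppose that $\|N-f\|_2\le\|N_*-f\|_2$. Then (3.4) gives $\|N-N_*\|_2\le4\|\partial_u^2\Psi\|_2$. If $\delta$ is small enough, Lemma 3.3 yields $N=N_p+\varphi$ with $p\in\mathcal V$, $\sup_D|N_p-N_*|\le1$, and $\varphi$ supported within distance $\delta_1$ of the respective corner. On that support, $f=N_*-2$ in case (i) of the lemma and $f=N_*+2$ in case (ii). In both cases $(N_p-f)\varphi\ge0$. With (3.6) we conclude that $\|N-f\|_2\ge\|N_p-f\|_2\ge\|N_*-f\|_2$. ∎

## 4 Divergence of trained ANNs with bounded Lipschitz norms

We now prove Theorem 1.1 for the target function of Proposition 3.4. Lemma 4.1 converts enclosed area into growth of the parameters. Lemma 4.2 is used to keep the trajectory in the spiral valley and to bound its speed.

### 4.1 Holonomy of a neuron that is active everywhere

If a neuron $(w,b,v)$ is active on $D$, then (2.1) gives $b'=vc'$ along a GF. Thus $\beta=vb+c$ satisfies $\beta'=(vb)'+b'/v$. Moreover, $a=vw$ satisfies $|a|^2=v^4+\kappa v^2-(vb)^2$. The next lemma analyzes these two relations.

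**Lemma 4.1.** *There are functions $H_\kappa\colon\mathbb R\to\mathbb R$, $\kappa\in[-1,1]$, with $H_\kappa'(P)$ positive and continuous in $(\kappa,P)$, that have the following property. Let $v>0$, $b$, and $Y$ be Lipschitz functions on $[t_1,t_2]$, and put*
$$P=vb,\qquad X=v^4+\kappa v^2-P^2-|a_*|^2,\qquad r=|X|+|Y|.$$
*If $Y'=P'+b'/v$, $|P|\le M$, and $r\le1$, then*
$$\Big|H_\kappa(P(t_2))-H_\kappa(P(t_1))-\int_{t_1}^{t_2}XY'\,dt\Big|\le C_M\Big(r(t_1)+r(t_2)+\int_{t_1}^{t_2}r^2(|X'|+|Y'|)\,dt\Big).$$

*Proof.* We have $v^2=R(X,P)$, where $R>1$ is the positive root of $R^2+\kappa R=|a_*|^2+X+P^2$. Hence $R_X=1/(2R+\kappa)>0$ and $PR_P=2P^2/(2R+\kappa)\le2R$. Since $P/R=b/v$, we have $2b'/v=P'/R+(P/R)'$, and therefore
$$2Y'=(2+1/R)P'+(P/R)'. \tag{4.1}$$
After expansion, the coefficient of $P'$ on the right is $2+2/R-PR_P/R^2\ge2$. So $P'=A_1Y'+A_2X'$, where $A_1>0$ and $A_2$ are smooth functions of $(\kappa,X,P)$.

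Put $\Lambda(X,P)=2P+P/R(X,P)+\int_0^PR(0,q)^{-1}dq$. By (4.1),
$$(\Lambda(X,P)-2Y)'=\Big(\frac1{R(0,P)}-\frac1{R(X,P)}\Big)P'=XA_3P',$$
where $A_3$ is smooth and, since $R_X>0$, positive.

As $\Lambda_P(0,\cdot)\ge2$, we can define $W$ by $\Lambda(0,W)=\Lambda(X,P)-2Y$. Then $W=P+O(r)$. With $\alpha_j(W)=(A_jA_3/\Lambda_P)(0,W)$ we obtain
$$W'=X\big(\alpha_1(W)Y'+\alpha_2(W)X'\big)+O\big(r^2(|X'|+|Y'|)\big).$$
Here $\alpha_1>0$. Let $H_\kappa$ be a primitive of $1/\alpha_1$. Then
$$\Big(H_\kappa(W)-\frac{\alpha_2(W)}{2\alpha_1(W)}X^2\Big)'=XY'+O\big(r^2(|X'|+|Y'|)\big).$$
All constants are uniform for $|\kappa|\le1$ and $|P|\le M$. Integration proves the claim. ∎

### 4.2 Gradient estimates in the spiral valley

**Lemma 4.2.** *For $p$ sufficiently close to $p_*$ with $s>0$, we have $E\ge\frac12\lambda^2$, where $\lambda=\lambda(s)$. If $E\le4\lambda^2$, then*
$$|e|\le C\lambda,\qquad|y-\gamma(s)|\le C\lambda^{1/2},\qquad|\nabla E|\ge C^{-1}s^{1/2-k}E. \tag{4.2}$$
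*If $E=4\lambda^2$, then in addition $|\nabla E|\ge C^{-1}\lambda^{3/2}$.*

*Proof.* We work in the coordinates $(y,s,e)$, which changes gradient norms only by bounded factors. Near $p_*$ we have $\frac12\le m_1B\le2$ and $C^{-1}|e|^2\le\Phi\le C|e|^2$. This gives $E\ge\frac12\lambda^2$ and the first two bounds in (4.2).

Since $|\nabla_e\Phi|\ge C^{-1}|e|$ and $|\nabla_{y,s}\Phi|\le C|e|^2$,
$$|\nabla E|\ge C^{-1}(|e|+|\nabla V|)-C(|e|^2+V).$$
Furthermore, $\nabla_yV=2\lambda(y-\gamma)$, $|\gamma'|\le2s^{-3/2}$, and
$$\partial_sV+\langle\gamma',\nabla_yV\rangle=\lambda'\,(2\lambda+|y-\gamma|^2)\ge ks^{-k-1}V.$$
Hence $|\nabla V|\ge C^{-1}s^{1/2-k}V$. Near $p_*$ the negative terms can be absorbed, which leaves
$$|\nabla E|\ge C^{-1}\big(|e|+\lambda|y-\gamma|+s^{1/2-k}V\big).$$
If $E\le4\lambda^2$, then $|e|\ge s^{1/2-k}|e|^2$ for small $s$, and (4.2) follows. If $E=4\lambda^2$, then $|e|^2+\lambda|y-\gamma|^2\ge C^{-1}\lambda^2$, which gives the last claim. ∎

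### 4.3 Divergence of gradient flows and gradient descent

*Proof of Theorem 1.1.* Let $f$ be as in Proposition 3.4, and choose $\theta_*$ with $\mathcal N^{\theta_*}=N_*$.

**Step 1: coordinates and initial values.** If $w_{i,d}>0$ for all $i<h$, define $p=p(\theta)$ and $P$ by
$$\langle w_i,x\rangle+b_i=w_{i,d}(u-s_i-\langle y_i,\xi\rangle),\qquad m_i=v_iw_{i,d}\qquad(i<h),$$
$$a=v_hw_h,\qquad P=v_hb_h,\qquad\beta=P+c.$$
Let $\mathcal O$ be the open set of such $\theta$ with $v_h>0$, $P>0$, all $|\kappa_i|<1$, and $p$ in a fixed small ball about $p_*$. On $\mathcal O$ the entries of $a$ are positive, so the last neuron is active on $D$. Thus $\mathcal N^\theta=N_p$, and $\mathcal L-\mathcal L(\theta_*)=E(p)$ is smooth on $\mathcal O$.

For $i<h$, the bounds on $p$ and $\kappa_i$ confine $(z_i,v_i)$ to a compact subset of $\{w_{i,d}>0\}$. There the map $(z_i,v_i)\mapsto(m_i,y_i,s_i)$ is a submersion. For the last neuron, $v_h^4+\kappa_hv_h^2=|a|^2+P^2$ gives $v_h>1$, and hence $|z_h|\le2v_h$. Also $\mathcal G_{w_h}=v_h\nabla_aE$ and $\mathcal G_c=\partial_\beta E$. Therefore, uniformly on $\mathcal O$,
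$$|\nabla E|\le C\|\mathcal G\|,\qquad|\nabla_\theta s|\le C,\qquad\|\partial_\theta p\|\le Cv_h,\qquad\|\nabla^2\mathcal L\|\le Cv_h^2. \tag{4.3}$$

For small $s_0>0$, to be fixed below, let
$$U=\{\theta\in\mathcal O:\ 0<s<s_0,\ E<4\lambda(s)^2,\ \max\nolimits_i|\kappa_i|<\tfrac12,\ 2<P<3\}.$$
This set is open and bounded uniformly in $s_0$. It is non-empty: take $e=0$, $y=\gamma(s)$, and $P=\frac52$, and rescale each neuron so that $\kappa_i=0$.

Let $\Theta$ be either the GF trajectory or the piecewise affine interpolation of the GD sequence at the times $T_j=\varepsilon_0+\dots+\varepsilon_{j-1}$. Let $[0,T)$ be the maximal interval on which $\Theta$ lies in $\mathcal O$ and satisfies
$$s>0,\qquad E<4\lambda(s)^2,\qquad P>1,\qquad\|\Theta_t-\Theta_0\|^2<1+t. \tag{4.4}$$
We claim that on this interval, with $\mathcal G=\mathcal G(\Theta_t)$,
$$\|\Theta'+\mathcal G\|\le\tfrac12\|\mathcal G\|,\qquad\max_i|\kappa_i'|+|c'-b_h'/v_h|\le C\|\mathcal G\|^2. \tag{4.5}$$
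For the GF both left sides vanish. For GD and $t\in[T_j,T_{j+1}]$, (4.3) and (4.4) give
$$\|\mathcal G-\mathcal G(\theta_j)\|\le C\varepsilon_j(1+T_{j+1})\|\mathcal G(\theta_j)\|\le\tfrac13\|\mathcal G(\theta_j)\|,$$
provided that $\varepsilon_*\le1$ is small enough. This proves the first bound. The functions $\kappa_i'$ and $v_hc'-b_h'$ vanish at the start of each step by (2.1), and during the step their derivatives have modulus at most $2\|\mathcal G(\theta_j)\|^2$. This proves the second bound. In both cases,
$$E'\le-\tfrac12\|\mathcal G\|^2,\qquad\|\Theta'\|\le2\|\mathcal G\|. \tag{4.6}$$

**Step 2: if $T<\infty$, then $P(T)=1$.** By (4.6), $\int_0^T\|\Theta'\|^2dt\le8E(0)$. Hence $\Theta$ extends to time $T$, and $\|\Theta_T-\Theta_0\|^2\le8E(0)T$. We also have $|\kappa_i|\le\frac12+CE(0)$ and $\lambda(s)^2\le2E(0)$. Note that $E(0)<4\lambda(s_0)^2$. For small $s_0$, these bounds and (4.2) show that $\Theta_T\in\mathcal O$ and that the last condition in (4.4) holds at $T$.

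Near the compact path $\Theta([0,T])$, the function $\theta\mapsto E(p(\theta))$ is smooth and non-negative. Thus $\|\mathcal G\|^2\le C_TE$ and $E'\ge-2C_TE$ along the path. It follows that $E(T)>0$, and hence $s(T)>0$.

Suppose that $E=4\lambda^2$ at time $T$. By (4.3) and (4.6), the left derivative of $E-4\lambda^2$ at $T$ is at most
$$-\tfrac12\|\mathcal G\|^2+Cs^{-k-1}\lambda^2\|\mathcal G\|.$$
This is negative for small $s_0$, since Lemma 4.2 gives $\|\mathcal G\|\ge C^{-1}\lambda^{3/2}$. That contradicts $E-4\lambda^2<0$ before $T$. So only the condition $P>1$ can fail at $T$.

**Step 3: the enclosed area.** Since $s$ need not be monotone, we define a non-increasing substitute $\varrho>0$ by $\lambda(\varrho)^2=E$. From $\frac12\lambda(s)^2\le E\le4\lambda(s)^2$ we obtain $|s^{-k}-\varrho^{-k}|\le1$, and so $s=\varrho(1+O(\varrho))$. Moreover, $E'/E=2k\varrho^{-k-1}\varrho'$. Hence (4.2), (4.3), and (4.6) give
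$$\|\mathcal G\|\le\frac{-2E'}{\|\mathcal G\|}\le C\varrho^{-3/2}|\varrho'|,\qquad\int_{t_1}^{t_2}\varrho\,\|\mathcal G\|\,dt\le C\varrho(t_1)^{1/2}. \tag{4.7}$$

Consider a finite interval $[t_1,t_2]\subseteq[0,T]$ on which $P\le M$. In this step constants may depend on $M$, so $v_h\le C$. In Lemma 4.1 take
$$v=v_h,\qquad b=b_h,\qquad\kappa=\kappa_h(t_2),\qquad Y(t)=\beta(t)+\int_t^{t_2}(c'-b_h'/v_h).$$
Then $Y'=P'+b'/v$. By (4.5) and (4.6), $X=|a|^2-|a_*|^2+O(E)$ and $Y=\beta+O(E)$.

Define the linear map
$$J(y)=\Big(\tfrac2h\sum\nolimits_jj\,y^{(j)},\ -\tfrac1{2h}\sum\nolimits_jy^{(j)}\Big)$$
and the planar curves $Z_0=(X,Y)$, $Z_1=J(y)$, and $Z_2=J(\gamma(s))$. By (3.3), (4.2), and (4.3), all three are $O(\varrho^{1/2})$, and
$$|Z_0-Z_1|\le C\varrho,\qquad|Z_0'|+|Z_1'|\le C\|\mathcal G\|,$$
$$|Z_1-Z_2|\le C\lambda(s)^{1/2}\le C\varrho^3,\qquad|Z_2'|\le C\varrho^{-3/2}\|\mathcal G\|.$$
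Any two planar curves $(X,Y)$ and $(\bar X,\bar Y)$ satisfy
$$XY'-\bar X\bar Y'=(X-\bar X)Y'-(Y-\bar Y)\bar X'+\big(\bar X(Y-\bar Y)\big)'.$$
Apply this to $Z_0,Z_1$ and then to $Z_1,Z_2$. By (4.7), the integrals of the form $X\,dY$ along $Z_0$ and $Z_2$ differ by at most $C\varrho(t_1)^{1/2}$. The error term in Lemma 4.1 satisfies the same bound.

Let $\gamma_1,\gamma_2$ be the first two components of $\gamma$. Along $Z_2$, the form $X\,dY$ equals $-h^{-2}(\gamma_1+2\gamma_2)\,d(\gamma_1+\gamma_2)$. Up to the differential of a quadratic form in $\gamma$, which is $O(s)$, this is
$$\frac{\gamma_1\,d\gamma_2-\gamma_2\,d\gamma_1}{2h^2}=-\frac{ds}{2h^2s}.$$
Consequently, whenever $\varrho(t_1)$ is small enough in terms of $M$,
$$\Big|H_\kappa(P(t_2))-H_\kappa(P(t_1))-\frac1{2h^2}\log\frac{\varrho(t_1)}{\varrho(t_2)}\Big|\le C_M\,\varrho(t_1)^{1/2}. \tag{4.8}$$

**Step 4: conclusion.** The logarithm in (4.8) is non-negative, and $H_\kappa'$ has a positive lower bound on $[0,M]$, uniformly in $\kappa$. Hence, for each $M\ge2$, the quantity $P$ cannot descend from $M$ to $M-1$ once $\varrho$ is small enough in terms of $M$. Otherwise, (4.8) would fail with $t_1$ the last time before the arrival at $M-1$ at which $P=M$.

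Fix $s_0$ so small that this applies to $M=2$ from time $0$. Then $P(T)=1$ is impossible, and Step 2 gives $T=\infty$. In particular, the GF exists for all times and is unique, since it stays in $\mathcal O$, where $\mathcal G$ is smooth.

By (4.2), (4.3), and (4.6), $E'\le-C^{-1}E^2$. Hence $E\to0$, $\varrho\to0$, and $p\to p_*$. The functions $N_p$ stay bounded in Lipschitz norm and converge uniformly to $N_*$. Their gradients on the $h$ regions cut out by the kinks converge too, and so do their Lipschitz norms.

Finally, let $M\ge2$. If $P\le M$ from some time on, then (4.8) would fail as $t_2\to\infty$, because $\varrho(t_2)\to0$. So $P$ exceeds $M$ at arbitrarily late times, and after a sufficiently late such time it stays above $M-1$. Thus $P=v_hb_h\to\infty$ and $c=\beta-P\to-\infty$. This proves (1.1) for both GF and GD. ∎

## References

[1] Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005).

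[2] Bolte, J., Daniilidis, A., and Lewis, A. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17 (2007).

[3] Curry, H. B. The method of steepest descent for non-linear minimization problems. *Quart. Appl. Math.* 2 (1944).

[4] Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS* (2018).

[5] Eberle, S., Jentzen, A., Riekert, A., and Weiss, G. S. Existence, uniqueness, and convergence rates for gradient flows in the training of artificial neural networks with ReLU activation. arXiv:2108.08106.

[6] Gallon, D., Jentzen, A., and Lindner, F. Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. arXiv:2211.15641.

[7] Jentzen, A., and Kröger, T. On bounds for norms of reparameterized ReLU artificial neural network parameters: sums of fractional powers of the Lipschitz norm control the network parameter vector. arXiv:2206.13646.

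[8] Jentzen, A., and Riekert, A. Convergence analysis for gradient flows in the training of artificial neural networks with ReLU activation. arXiv:2107.04479.

[9] Kranz, J., Gallon, D., Dereich, S., and Jentzen, A. SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572.

[10] Li, Z., Wang, T., Lee, J. D., and Arora, S. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. *NeurIPS* (2022).

[11] Łojasiewicz, S. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna (1984).

[12] Marcotte, S., Gribonval, R., and Peyré, G. Abide by the law and follow the flow: Conservation laws for gradient flows. *NeurIPS* (2023).

[13] Montgomery, R. *A Tour of Subriemannian Geometries, Their Geodesics and Applications.* American Mathematical Society, 2002.

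[14] Palis, J., and de Melo, W. *Geometric Theory of Dynamical Systems.* Springer, 1982.
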